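# Perturbations Do Not Decay with Depth in Convolutional Networks Based on Semi-Discrete Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiatowski and Bölcskei proved that scattering networks built from general semi-discrete frames are deformation stable on band-limited signals whenever the upper frame bound $B$ is at most one. The energy in such networks often decays exponentially with depth, which suggests that larger values of $B$ could be tolerated. We show that perturbations do not share this decay. For every frame collection whose propagating atoms have zero mean and exponential decay, and for a class of complex band-limited frames, the squared Lipschitz constant of the $m$-th layer is at least the product of the first $m$ lower frame bounds. For tight frames with low-pass output atoms and bounds $B_n\ge1$, the feature extractor has Lipschitz constant exactly $\prod_n\sqrt{B_n}$, and this determines the optimal deformation constant to within 18%. In particular, for such frames the hypothesis $B\le 1$ cannot be replaced by $B\le 1+\varepsilon$. The proof constructs one input that steers the phases in all layers, using a stopped martingale and Deuber's partition theorem.

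## I. Introduction

A feature extractor used for classification should react only mildly to small distortions of its input. For scattering networks, which alternate convolutions with the modulus, the first guarantee of this kind is due to Mallat [1] and concerns wavelets. Wiatowski and Bölcskei [2] obtained a guarantee for arbitrary semi-discrete frames that may change from layer to layer. Their only hypothesis is that the upper frame bounds satisfy $B_n\le1$. Balan, Singh, and Zou [3] weakened this to $\prod_n\max\{1,B_n\}<\infty$.

There is reason to suspect that much more is true. Every layer passes part of its energy to the output, and in many cases the remainder decays exponentially [5]–[7]. The atoms can then be amplified by a fixed factor in every layer and the features remain square-summable. For complex atoms, each modulus also discards the part of a perturbation that changes only the phase. This raises the question whether the *difference* of two propagated signals decays with depth as well.

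*Contributions.* We answer this question in the negative for two classes of frames. The first is defined by decay and zero mean alone, and assumes no algebraic structure. For Parseval frames in either class, a suitable perturbation crosses any prescribed number of layers with arbitrarily small loss. We also show, for all frame collections, that the deformation bound of [2] is equivalent to Lipschitz continuity. For tight frames with $B_n\ge1$, the sufficient condition of [3] thereby becomes necessary.

*Notation and preparatory material.* We set $\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$. The open ball of radius $R$ about the origin is $\mathbb B_R$, and $H_R=\{f\in L^2(\mathbb R^d):\operatorname{supp}\hat f\subseteq \mathbb B_R\}$. Every $H_R$ contains a strictly positive Schwartz function: convolve a Gaussian with the squared modulus of a nonzero Schwartz function in $H_{R/2}$.

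We write $\mathbb T=\mathbb R/\mathbb Z$ and $e_k(s)=e^{2\pi iks}$. The norms of $L^2(\mathbb R^d)$ and $L^2(\mathbb T)$ are $\|\cdot\|_2$ and $\|\cdot\|$. They extend to finite families by summing squares, and $|||\cdot|||$ is the corresponding norm for countable families in $L^2(\mathbb R^d)$. We put $\operatorname{sgn}w=w/|w|$ and $\operatorname{sgn}0=0$. Modulus, sign, and convolution act componentwise on families. Convergence in measure on bounded sets is denoted by $\xrightarrow{\mu}$. Finally, $\|D\tau\|_\infty$ is the supremum of the moduli of the entries of the Jacobian of $\tau$.

## II. The frame-based feature extractor

We recall the construction in [2]. A frame collection $\Psi$ assigns to each layer $n\ge1$ an output atom $\phi_n$ and countably many propagating atoms $\psi_\lambda$, $\lambda\in\Lambda_n$. All atoms lie in $L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$, and
$$0<A_n\le|\hat\phi_n(\xi)|^2+\sum_{\lambda\in\Lambda_n}|\hat\psi_\lambda(\xi)|^2\le B_n\quad\text{for a.e. }\xi.\tag{1}$$
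For a path $q=(\lambda_1,\dots,\lambda_n)\in\Lambda_1\times\dots\times\Lambda_n$ of length $|q|=n$, let
$$U[q]f=|\cdots||f*\psi_{\lambda_1}|*\psi_{\lambda_2}|\cdots*\psi_{\lambda_n}|,$$
with $U[\emptyset]f=f$. The signals in layer $m$ and the features generated from layer $m$ onward are
$$U_mf=\{U[q]f\}_{|q|=m},\qquad \Phi^{\ge m}f=\{U[q]f*\phi_{|q|+1}\}_{|q|\ge m}.$$
The feature extractor is $\Phi=\Phi^{\ge0}$.

Let $F_{\tau,\omega}f(x)=e^{2\pi i\omega(x)}f(x-\tau(x))$. It is shown in [2, Theorem 1] that $\sup_nB_n\le1$ implies
$$|||\Phi f-\Phi F_{\tau,\omega}f|||\le C\,(R\|\tau\|_\infty+\|\omega\|_\infty)\,\|f\|_2\tag{2}$$
for all $R>0$, $f\in H_R$, $\omega\in C(\mathbb R^d,\mathbb R)$, and $\tau\in C^1(\mathbb R^d,\mathbb R^d)$ with $\|D\tau\|_\infty\le\frac1{2d}$. The constant obtained there does not depend on $R$.

For a general frame collection, let $C(\Phi)\in[0,\infty]$ be the least constant for which (2) holds in this sense, and let
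$$\operatorname{Lip}(\Phi)=\sup_{f\ne h}\frac{|||\Phi f-\Phi h|||}{\|f-h\|_2}\in[0,\infty].$$
We use the same notation for $\Phi^{\ge m}$ and $U_m$, and abbreviate $\Pi_n=B_1\cdots B_n$.

## III. Two classes of frame collections

Our first class consists of frames that are localized in space.

**Definition 1.** A frame collection is of *type S* if every propagating atom satisfies $\int\psi_\lambda=0$ and $e^{a|x|}\psi_\lambda\in L^1(\mathbb R^d)$ for some $a=a(\lambda)>0$.

The atoms may be real or complex, discontinuous, and arbitrarily redundant. Examples are frames of compactly supported wavelets or shearlets, of zero-mean Morlet wavelets, and of unstructured zero-mean filters with bounded supports. The second class accommodates band-limited atoms.

**Definition 2.** A frame collection is of *type F* if, for every $n$:

1. each $\hat\psi_\lambda$, $\lambda\in\Lambda_n$, vanishes near the origin;
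2. $\Lambda_n$ splits into pairs of distinct indices $\lambda,\bar\lambda$ with $\psi_{\bar\lambda}=\overline{\psi_\lambda}$;
3. every nonempty finite $\Gamma\subseteq\Lambda_n$ contains a $\lambda$ such that, on some ball, $\hat\psi_\lambda$ has no zeros and $\hat\psi_{\lambda'}=0$ for all other $\lambda'\in\Gamma$.

This covers Gabor frames with integer modulations of a real window whose spectrum lies in $(-1,1)^d$. It also covers one-dimensional wavelets with compact spectrum in $(0,\infty)$, taken together with their conjugates. Complex curvelets, shearlets, and ridgelets are included when their windows leave each atom a frequency ball of its own.

## IV. Main results

**Theorem 1.** *Let $\Psi$ be of type S or F, and let $m\ge1$.*

*(i) We have*
$$A_1\cdots A_m\le\operatorname{Lip}(U_m)^2\le B_1\cdots B_m.$$

*(ii) If the frames are tight with low-pass output atoms, in the sense that*
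$$A_n=B_n=|\hat\phi_n(0)|^2\quad\text{for all }n,\tag{3}$$
*then*
$$\inf_{n>m}\Pi_n\le\operatorname{Lip}(\Phi^{\ge m})^2\le\sup_{n>m}\Pi_n.$$

*(iii) For type S and any $R>0$, both lower bounds remain valid for the restrictions to real signals in $H_R$, after multiplication by the depth-independent factor $\alpha_R/A_1>0$. Here*
$$\alpha_R=\sup_{|t|<R}\alpha(t),\qquad \alpha(t)=\tfrac12\sum_{\lambda\in\Lambda_1}\big(|\hat\psi_\lambda(t)|^2+|\hat\psi_\lambda(-t)|^2\big).$$

The proof occupies Appendices A–C. The next result, proved in Appendix D, transfers these bounds to deformations.

**Theorem 2.** *For every frame collection and every $m\ge0$,*
$$2\pi\operatorname{Lip}(\Phi^{\ge m})\le C(\Phi^{\ge m})\le(4-2\sqrt2)\,2\pi\operatorname{Lip}(\Phi^{\ge m}).$$
*The lower bound needs only deformations with $\tau=0$. If only deformations with $\omega=0$ are admitted, it holds with $\pi$ in place of $2\pi$.*

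Letting $m\to\infty$ in Theorem 1(ii), and using the upper bound $\operatorname{Lip}(\Phi)^2\le\sup_n\Pi_n$ from Appendix A, we obtain the following.

**Corollary 1.** *Let $\Psi$ be of type S or F and satisfy (3). If all $B_n\ge1$, then*
$$\operatorname{Lip}(\Phi)=\prod_{n\ge1}\sqrt{B_n},$$
*and (2) holds with a finite constant if and only if $\sum_n(B_n-1)<\infty$. If all $B_n$ equal some $B>0$, then (2) holds if and only if $B\le1$.*

For Parseval frames satisfying (3), Theorem 1 gives $\operatorname{Lip}(\Phi^{\ge m})=1$ for all $m$. Thus, for every $\varepsilon>0$, there are signals $f\ne h$ whose squared feature distance is at least $(1-\varepsilon)\|f-h\|_2^2$, although paths of length less than $m$ contribute at most $\varepsilon\|f-h\|_2^2$. No finite truncation induces a distance equivalent to that of the full network, however much of the energy it captures.

**Example.** Let $g$ be the indicator function of $[-\frac12,\frac12]^d$. In every layer take $\phi=\sqrt B\,g$ and $\psi_k=\sqrt B\,e^{2\pi i\langle k,\cdot\rangle}g$ for $k\in\mathbb Z^d\setminus\{0\}$. This collection is of type S and satisfies (3).

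For $B=1$ we have $|f*\psi_k|*g\ge|f*\psi_k*\psi_k|$, as in [1, Lemma 2.7], and
$$\sum_{k\in\mathbb Z^d}\hat g(\xi-k)^4=\prod_{l=1}^d\frac{2+\cos2\pi\xi_l}{3}\ge3^{-d}.$$
Any two consecutive layers therefore output at least the fraction $3^{-d}$ of the incoming energy. Hence $|||U_nf|||\le\rho^{n-1}\|f\|_2$ on all of $L^2(\mathbb R^d)$, where $\rho=(1-3^{-d})^{1/4}$. Nevertheless, $\operatorname{Lip}(U_n)=1$ for every $n$.

For general $B$, the features of $f$ and $h$ on paths of length $n$ differ by at most
$$B^{(n+1)/2}\min\{\|f-h\|_2,\ \rho^{n-1}(\|f\|_2+\|h\|_2)\}.$$
Let $0<\gamma<1$ and $1<B<\rho^{-2(1-\gamma)}$. Summing over $n$ and using (11) below shows that (2) holds with $(R\|\tau\|_\infty+\|\omega\|_\infty)^\gamma$ on the right. By Corollary 1, it fails for $\gamma=1$.

The mechanism behind Theorem 1 is as follows. At a point $w\ne0$, the derivative of the modulus projects a perturbation $z$ onto the direction of $w$. If $w$ is a positive multiple of $\beta z$, with $\beta$ a rapidly alternating sign, the perturbation becomes $\beta|z|$. This function has the norm of $z$ and is almost invisible to the output atom. The difficulty is that all channels in all layers derive from a single input, so their phases cannot be chosen independently.

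## V. Relation to earlier results

The upper bounds in Theorem 1 follow from [1]–[3] by rescaling. The accuracy of such bounds is examined on examples of finite depth in [3], [4]. Lower frame bounds play no role in these stability estimates.

To our knowledge, earlier lower bounds for $\operatorname{Lip}(U_m)$ at large depth all come from comparison with $h=0$, that is, from slow energy decay. Führ and Getter [8] obtain arbitrarily slow decay for wavelet-like frames, using inputs of unbounded frequency. Getter [9] constructs one frame for which the energy of a band-limited input decays subexponentially. This approach cannot work when the energy decays exponentially, as it does for uniform covering frames [6] and for band-limited inputs to the wavelet networks in [5], [7]. Theorem 1 is indifferent to the rate of energy decay. The instabilities found in [10], [11] are of another kind: they arise when a deformation moves energy between channels.

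Maximizing the Jacobian over all formal activation patterns is a known way to bound Lipschitz constants from above [12]. We show that nearly extremal patterns actually occur. In doing so, we borrow the approximation of $1$ in measure by trigonometric polynomials with restricted spectrum from Menshov-type theorems [14]. Evading compatibility conditions at the price of a small exceptional set is the idea of Alberti's theorem on gradients [15]. The local flexibility of band-limited functions is the phenomenon of superoscillation [17].

Our extremal perturbations are very small relative to the signal, and we obtain no useful estimate of their size. Atoms with nonzero mean and real band-limited atoms are not covered. For type F, the failure of (2) occurs already on a single space $H_R$ (Remark 1). For type S, Lipschitz continuity fails on every $H_R$, but we rule out (2) only with a constant independent of $R$.

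## Appendix A. Proof of Theorem 1

Dividing the atoms of each layer $n$ by $\sqrt{B_n}$ divides $U_m$ by $\sqrt{\Pi_m}$, and divides the features on paths of length $n$ by $\sqrt{\Pi_{n+1}}$. After this normalization, $U_m$ and $\Phi$ are non-expansive, by telescoping (1) over the layers [1, Proposition 2.5], [2, Proposition 2]. This proves the upper bounds and reduces (ii) to the case $B_n=1$.

The lower bounds use real inputs only. For type F we therefore keep one atom from each conjugate pair and multiply it by $\sqrt2$. Since $|u*\overline\psi|=|u*\psi|$ for real $u$, this changes neither the distances in Theorem 1 nor the frame sums of real functions.

Given $t\in\mathbb R^d\setminus\{0\}$, we identify $p\in L^2(\mathbb T)$ with the function $x\mapsto p(\langle t,x\rangle)$. Convolution with $\psi\in L^1(\mathbb R^d)$ multiplies $\hat p(k)$ by $\hat\psi(kt)$. By the Riemann–Lebesgue lemma, it is a compact operator on $L^2(\mathbb T)$.

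For finite sets $\Gamma_n\subseteq\Lambda_n$, put $\Gamma^n=\Gamma_1\times\dots\times\Gamma_n$ and
$$W_nu=(u_q*\psi_\lambda)_{(q,\lambda)\in\Gamma^n},\qquad Z_1f=W_1f,\qquad Z_{n+1}f=W_{n+1}|Z_nf|.$$
Thus $|Z_nf|=(U[q]f)_{q\in\Gamma^n}$. The key ingredient is the following statement.

**Proposition 1.** *For almost every $t$ and every choice of the finite sets, there are closed real-linear subspaces $\mathcal P_n\subseteq L^2(\mathbb T;\mathbb C^{\Gamma^n})$, depending only on $t$ and $\Gamma_1,\dots,\Gamma_n$, with the following properties.*

*(a) $W_1\delta\in\mathcal P_1$ for all real $\delta\in L^2(\mathbb T)$, and $W_{n+1}|z|\in\mathcal P_{n+1}$ for all $z\in\mathcal P_n$.*

*(b) For each $n$ there are integers $N_j\to\infty$ such that $\operatorname{dist}(b(N_j\cdot)z,\mathcal P_n)\to0$ for all $z\in\mathcal P_n$ and all real $b\in L^\infty(\mathbb T)$.*

*(c) Given $y_n\in\mathcal P_n$ for $1\le n\le M$, there are real $f_j\in L^2(\mathbb R^d)$ such that each component of $\operatorname{sgn}Z_nf_j$ converges locally in measure to that of $\operatorname{sgn}y_n$, on the set where the latter is nonzero. For type S, the $f_j$ can be taken in any given $H_R$.*

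Fix such a $t$ for which, in addition, (1) holds at all points $kt$, $k\ne0$, and for all $n$. Then every real $u\in L^2(\mathbb T)$ satisfies
$$\sum_{\lambda\in\Lambda_n}\|u*\psi_\lambda\|^2\ge A_n\|u\|^2-A_n\|\hat u(0)\|^2-\|u*\phi_n\|^2.\tag{4}$$
We prove the lower bounds with the extra factor $\alpha(t)/A_1$, using signals in $H_R$ if $\Psi$ is of type S and $|t|<R$. This suffices. For (i) and (ii), let $|t|\to\infty$ and use that $\hat\phi_1$ vanishes at infinity. For (iii), use that $\alpha$ is lower semicontinuous. Also $\alpha_R>0$, because the $\hat\psi_\lambda$ are real-analytic and not all zero.

*Step 1: A periodic model.* Fix $\eta>0$ and let $\delta_0(s)=\sqrt2\cos2\pi s$, so that $\sum_{\lambda\in\Lambda_1}\|\delta_0*\psi_\lambda\|^2=\alpha(t)$. For $n=1,\dots,m$, first choose $\Gamma_n$ so large that $z_n=W_n\delta_{n-1}$ satisfies
$$\|z_n\|^2\ge\sum_{\lambda\in\Lambda_n}\|\delta_{n-1}*\psi_\lambda\|^2-\eta.$$
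By (a) and the form of $\delta_{n-1}$, we have $z_n\in\mathcal P_n$. Let $b_+$ and $b_-$ be the indicator functions of the two halves of $\mathbb T$. By (b), there are $y_j^\pm\in\mathcal P_n$ with $\|y_j^\pm-b_\pm(N_j\cdot)z_n\|\to0$. For a large $j$, set
$$\beta_n=(b_+-b_-)(N_j\cdot),\qquad y_n=y_j^+-y_j^-,\qquad\delta_n=|y_j^+|-|y_j^-|.$$
As $j\to\infty$, the function $\beta_n|z_n|$ tends weakly to zero. By compactness of convolution, we can therefore fix $j$ so that
$$\eta_n:=2\|y_n-\beta_nz_n\|+\big\|\delta_n-\beta_n|z_n|\big\|\le\eta$$
and $A_{n+1}\|\hat\delta_n(0)\|^2+\|\delta_n*\phi_{n+1}\|^2\le\eta$.

It follows that $\|\delta_n\|\ge\|z_n\|-\eta$ and, for $n<m$, that $\|z_{n+1}\|^2\ge A_{n+1}\|\delta_n\|^2-2\eta$ by (4). Hence
$$\liminf_{\eta\to0}\|\delta_m\|^2\ge\alpha(t)A_2\cdots A_m.\tag{5}$$
For any $M\ge m$ and any $\Gamma_{m+1},\dots,\Gamma_M$, continue the model by
$$y_n=z_n=W_n\delta_{n-1},\qquad \beta_n=1,\qquad\delta_n=|z_n|\qquad(m<n\le M).$$
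For these $n$ we have $y_n\in\mathcal P_n$ by (a), and $\eta_n=0$.

*Step 2: Realization in $L^2(\mathbb R^d)$.* The one-sided derivative of the modulus at $w\in\mathbb C$ in direction $z$ is
$$G(w)z=\operatorname{Re}(z\,\overline{\operatorname{sgn}w})\quad(w\ne0),\qquad G(0)z=|z|.$$
It is positively homogeneous and 1-Lipschitz in $z$. For $\beta=\pm1$,
$$\big|G(w)z-\beta|z|\big|\le2|w-\beta z|.\tag{6}$$
This is clear for $w=0$. For $w\ne0$, both $\beta G(w)z=G(w)(\beta z)$ and $|z|$ are within $|w-\beta z|$ of $G(w)w=|w|$.

Take $f_j$ from (c) and put $D_{n,j}v=G(Z_nf_j)W_nv$. This map is $\sqrt{B_n}$-Lipschitz on real families. By dominated convergence and induction, the one-sided derivative in $L^2$ of $f\mapsto|Z_nf|$, at $f_j$ and in direction $v$, is $D_{n,j}\cdots D_{1,j}v$.

Let $\chi\in H_1$ be a positive Schwartz function with $\|\chi\|_2=1$, and let $\chi_T=T^{-d/2}\chi(\cdot/T)$. For large $T$, the functions $\hat\chi_T(\cdot-kt)$ have disjoint supports. For $p\in L^2(\mathbb T)$ and $\psi\in L^1$, Plancherel's theorem and uniform continuity of $\hat\psi$ then give
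$$\|\chi_Tp\|_2=\|p\|,\qquad\lim_{T\to\infty}\|(\chi_Tp)*\psi-\chi_T(p*\psi)\|_2=0.$$

Where a component of $y_n$ is nonzero, the corresponding component of $G(Z_nf_j)z_n$ converges in measure to that of $G(y_n)z_n$. Where it is zero, we use the bound $|G(Z_nf_j)z_n-\beta_n|z_n||\le2|z_n|=2|y_n-\beta_nz_n|$. Together with (6) and dominated convergence, this yields
$$\limsup_{T\to\infty}\limsup_{j\to\infty}\|D_{n,j}(\chi_T\delta_{n-1})-\chi_T\delta_n\|_2\le\eta_n.\tag{7}$$
For large $T$, the direction $\chi_T\delta_0$ has norm one, and it lies in $H_R$ if $|t|<R$. Iterating (7), we obtain
$$\operatorname{Lip}(U_m)\ge\|\delta_m\|-\eta\sum_{n=1}^m\sqrt{\Pi_m/\Pi_n}.$$
By (5), this proves the claim for $U_m$.

*Step 3: The perturbation reaches the output.* Assume (3) with $B_n=1$. Then (1) is an equality also at $\xi=0$, so each layer is a Parseval frame for real functions in $L^2(\mathbb T)$. We show that the periodic network conserves energy. This is a periodic counterpart of [9, Theorem 1.4] and likewise rests on positivity.

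Feed a real $u\in L^2(\mathbb T)$ into layers $m+1,m+2,\dots$. For the resulting signals $u_q\ge0$ in layer $n>m$, put
$$E_n=\sum_q\|u_q\|^2,\qquad I_n=\sum_q\hat u_q(0)^2.$$
The energy output in layer $n$ is $E_n-E_{n+1}\ge I_n$, so $I_n\to0$. If $u'\in L^2(\mathbb T)$, then $\sum_q\|u_q'\|^2\le\|u'\|^2$, because $||w|'|\le|w'|$. Moreover,
$$\|u_q\|^2\le\hat u_q(0)\max u_q\le\hat u_q(0)\big(\hat u_q(0)+\|u_q'\|\big).$$
Summation gives $E_n\le I_n+\sqrt{I_n}\,\|u'\|\to0$. By density and non-expansiveness, $E_n\to0$ for every $u$.

Applying this to the components of $\delta_m$, we can choose $M$ and $\Gamma_{m+1},\dots,\Gamma_M$ so that
$$\big\|(\delta_n*\phi_{n+1})_{n=m}^M\big\|\ge\|\delta_m\|-\eta.$$
The map $v\mapsto((D_{n,j}\cdots D_{m+1,j}v)*\phi_{n+1})_{n=m}^M$ is non-expansive, by telescoping (1). By (7) with $\eta_n=0$, its value at $\chi_T\delta_m$ approaches $(\chi_T(\delta_n*\phi_{n+1}))_{n=m}^M$ in the iterated limit. In the same limit, $D_{m,j}\cdots D_{1,j}(\chi_T\delta_0)$ is within $m\eta$ of $\chi_T\delta_m$. Therefore
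$$\operatorname{Lip}(\Phi^{\ge m})\ge\|\delta_m\|-(m+1)\eta,$$
and (5) completes the proof. ∎

## Appendix B. Proof of Proposition 1 for type S

Let $X$ be the Fréchet space of real functions with $\|e^{-a|x|}f\|_2<\infty$ for all $a>0$. We use the same letter for vector-valued functions, and regard a $\mathbb C^{\Gamma^n}$-valued function as $\mathbb R^J$-valued, with $J=2|\Gamma^n|$.

The space $L^2(\mathbb T)$ embeds continuously in $X$. The maps $W_n$ and $Z_n$ are continuous on $X$, since for small $a$
$$\|e^{-a|x|}(f*\psi_\lambda)\|_2\le\|e^{a|x|}\psi_\lambda\|_1\|e^{-a|x|}f\|_2.$$
Every continuous functional on $X$ is given by a function $g$ with $e^{a|x|}g\in L^2$ for some $a>0$, so that $\hat g$ is real-analytic. In particular, by the Hahn–Banach theorem, the real functions in $H_R$ are dense in $X$.

*Step 1: Inputs that act on one layer only.* For families in layer $n$, write $u_j\rightsquigarrow u$ if $(u_j-u)*\psi_\lambda\to0$ in $X$ for every $\lambda\in\Lambda_{n+1}$. We say that $f_j\in X$ *produce* $z\in X$ in layer $n$ if
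$$Z_kf_j\xrightarrow{\mu}0\quad(1\le k<n),\qquad Z_nf_j\xrightarrow{\mu}z,\qquad|Z_nf_j|\rightsquigarrow|z|.$$
The last condition ensures that large values on exceptional sets do not disturb the next layer.

Let $\mathcal V_n$ be the set of all $z$ that can be produced. The convergences involved are pseudometrizable, so a diagonal argument gives, for $z\in X$,
$$y_j\in\mathcal V_n,\quad y_j\xrightarrow{\mu}z,\quad|y_j|\rightsquigarrow|z|\quad\Longrightarrow\quad z\in\mathcal V_n.\tag{8}$$
In particular, $\mathcal V_n$ is closed in $X$. It is also invariant under translations and under multiplication by nonnegative constants.

**Lemma 1.** *If $f_j$ produce $z$ in layer $n$ and $h\in X$, then $Z_k(h+f_j)\xrightarrow{\mu}Z_kh$ for $k<n$, and*
$$Z_n(h+f_j)\xrightarrow{\mu}Z_nh+z,\qquad|Z_n(h+f_j)|\rightsquigarrow|Z_nh+z|.$$
*Moreover, $\mathcal V_n$ is closed under addition.*

*Proof.* We use an elementary form of the Brezis–Lieb argument [16]. If $g_j\to g$ in $X$ and $y_j\xrightarrow{\mu}y$, then
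$$|g_j+y_j|-|y_j|\to|g+y|-|y|\quad\text{in }X.\tag{9}$$
Indeed, $g_j$ may be replaced by $g$, and the left side is then dominated by $|g|$.

We claim that $Z_k(h+f_j)-Z_kf_j\to Z_kh$ in $X$ for $k\le n$. For $k=1$ this is linearity. If it holds for some $k<n$, apply (9) with $y_j=Z_kf_j$ and $y=0$, and then apply $W_{k+1}$. The claim gives the convergences in measure. One more application of (9) gives
$$|Z_n(h+f_j)|-|Z_nf_j|\to|Z_nh+z|-|z|\quad\text{in }X,$$
and hence the remaining convergence.

Now let $h_l$ produce $z'$. By (9), $|Z_nh_l+z|-|Z_nh_l|\to|z'+z|-|z'|$ in $X$, so $|Z_nh_l+z|\rightsquigarrow|z'+z|$. Therefore $h_l+f_{j(l)}$ produce $z'+z$ if $j(l)$ grows fast enough. ∎

Thus $\mathcal L_n=\mathcal V_n\cap(-\mathcal V_n)$ is a closed translation-invariant subspace of $X$. We define
$$\mathcal P_n=\{z\in L^2(\mathbb T;\mathbb R^J): z\in\mathcal L_n,\ \hat z(0)=0\}.$$

*Step 2: Proof of (c).* We show by induction on $M$ that there are $h\in X$ and $c_1,\dots,c_M>0$ for which each $c_nZ_nh$ is as close to $y_n$ in measure as desired. Suppose that $h$ achieves this for $n<M$, with $h=0$ if $M=1$. Choose $c_M$ so small that $c_MZ_Mh$ is close to zero, and let $f_j$ produce $y_M/c_M$ in layer $M$. By Lemma 1, $h+f_j$ achieves the claim for large $j$.

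By continuity of the $Z_n$, this input may be replaced by a nearby real element of $H_R$. Positive factors do not affect signs, so (c) follows.

*Step 3: The choice of $t$.* For $\xi\in\mathbb R^d$, let
$$K(\xi)=\{c\in\mathbb C^J:\operatorname{Re}(\zeta e^{2\pi i\langle\xi,\cdot\rangle}c)\in\mathcal L_n\text{ for all }\zeta\in\mathbb C\}.$$
By the Hahn–Banach theorem, $c\in K(\xi)$ if and only if $\sum_l\hat g_l(-\xi)c_l=0$ for every functional $g=(g_1,\dots,g_J)$ annihilating $\mathcal L_n$. The maximal rank of this linear system is attained wherever a certain nonzero real-analytic minor does not vanish. Hence $\dim K(\xi)$ is constant almost everywhere.

There are only countably many spaces $\mathcal L_n$, and they do not depend on $t$. So, for almost every $t$ and for each of these spaces, the subspaces $K(kt)$, $k\ne0$, all have the same dimension. Fix such a $t$. Let $\mathsf P_k$ be the orthogonal projection onto $K(kt)$ for $k\ne0$, and let $\mathsf P_0=0$.

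For $z\in L^2(\mathbb T;\mathbb R^J)$ we have
$$z\in\mathcal P_n\iff\mathsf P_k\hat z(k)=\hat z(k)\text{ for all }k.\tag{10}$$
For the forward implication, average translates of $z$ against $\operatorname{Re}(\zeta e_k)$. For the converse, sum the Fourier series.

*Step 4: A correcting polynomial.*

**Lemma 2.** *For $0<\varepsilon<1$ there are $r\in\mathbb N$ and a trigonometric polynomial $Q$ on $\mathbb T^r$ such that:*

1. *$1-Q(\theta)=\sum_a\gamma_ae^{2\pi i\langle a,\theta\rangle}$, where the sum is over nonzero $a\in\mathbb Z^r$ whose last nonzero entry is $1$;*
2. *$\int\min\{1,|Q|\}\,d\theta\le\varepsilon$;*
3. *for every real seminorm $\Theta\le|\cdot|$ on $\mathbb C$, the function $s\mapsto\int\Theta(e^{2\pi is}Q(\theta))\,d\theta$ is within $\varepsilon$ of a constant in $L^2(\mathbb T)$.*

*Proof.* Let $\theta_1,\theta_2,\dots$ be independent and uniform on $\mathbb T$, and put $\varepsilon'=\varepsilon/4$. Starting from $Q_0=1$, set
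$$Q_p=\begin{cases}Q_{p-1}(1+e^{2\pi i\theta_p}),&|Q_{p-1}|>\varepsilon',\\ Q_{p-1},&\text{otherwise.}\end{cases}$$
Let $p_*$ be the first index with $|Q_p|\le\varepsilon'$. Up to this time, $\log|Q_p|$ is a nondegenerate random walk with integrable steps of mean zero. Hence $p_*<\infty$ almost surely, and $Q_r$ has property 2 with bound $3\varepsilon'$ for large $r$.

For $k\ne0$, consider the multiplicative function $h_k(w)=|w|(\operatorname{sgn}w)^{2k}$, with $h_k(0)=0$. We have
$$\big|\mathbb E\,h_k(1+e^{2\pi i\theta_1})\big|=\Big|\int_{-1/2}^{1/2}2\cos(\pi\theta)e^{2\pi ik\theta}d\theta\Big|=\frac4{\pi(4k^2-1)}<\frac12.$$
The numbers $a_p=\mathbb E[h_k(Q_p)1_{\{p_*>p\}}]$ therefore satisfy
$$|a_p|\le\tfrac12|a_{p-1}|+\varepsilon'\,\mathbb P(p_*=p).$$
It follows that $|a_r|\le2^{-r}+\varepsilon'$, and so $|\mathbb E\,h_k(Q_r)|\le2^{-r}+2\varepsilon'$.

Since $\Theta$ is even, $\Theta(e^{2\pi is})=\sum_k\Theta_ke_{2k}(s)$ with $\sum_k|\Theta_k|^2\le1$. The nonconstant Fourier coefficients of $s\mapsto\mathbb E\,\Theta(e^{2\pi is}Q_r)$ are $\Theta_k\,\mathbb E\,h_k(Q_r)$. Thus $Q_r$ has property 3 with bound $3\varepsilon'$ for large $r$.

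Finally, $Q_r-1=\sum_{p\le r}d_p(\theta_1,\dots,\theta_{p-1})e^{2\pi i\theta_p}$ with bounded $d_p$. Replace the $d_p$ by trigonometric polynomials so that $Q_r$ changes by at most $\varepsilon'$ in $L^1$. The result has all three properties. ∎

*Step 5: Proof of (b).* We use the following case of a theorem of Deuber [13].

**Deuber's Theorem.** *For every $j$ and every finite coloring of the positive integers, there are $\nu_1,\dots,\nu_j$ such that the numbers*
$$\nu_p+\sum_{l<p}a_l\nu_l\qquad(1\le p\le j,\ a_l\in\mathbb Z,\ |a_l|\le j)$$
*are positive integers of one color.*

Color $N$ according to the tuple $(\mathsf P_{k+lN})_{|k|,|l|\le j}$, using a finite partition into cells of diameter at most $1/j$. Apply the theorem to the induced coloring of the multiples of $j$. This gives a monochromatic set $\Delta_j$ of the above form with $\nu_1\ge j$. Positivity of its elements implies $\nu_p>j(\nu_1+\dots+\nu_{p-1})$.

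After passing to a subsequence of the indices $j$, there are projections $\mathsf P_{k,l}$ with
$$\max_{N\in\Delta_j}\|\mathsf P_{k+lN}-\mathsf P_{k,l}\|\to0\qquad\text{for all }k,l.$$
We claim that $\mathsf P_{k,l}=\mathsf P_k$ for $k,l\ne0$. By Step 3 the ranks agree. It therefore suffices to show that $z=\operatorname{Re}(e_kc)$ lies in $\mathcal V_n$ for every unit vector $c$ in the range of $\mathsf P_{k,l}$.

Take $Q$ from Lemma 2, and let $\nu=(\nu_1,\dots,\nu_r)$ consist of the first $r$ generators of $\Delta_j$. For large $j$, we have $\langle a,\nu\rangle\in\Delta_j$ for all $a$ occurring in $1-Q$. By (10),
$$y_j=\operatorname{Re}\sum_a\gamma_a\,e_{k+l\langle a,\nu\rangle}\,\mathsf P_{k+l\langle a,\nu\rangle}c\in\mathcal P_n.$$
Moreover, $y_j(s)-Y(s,ls\nu)\to0$ uniformly, where
$$Y(s,\theta)=\operatorname{Re}\big(e_k(s)(1-Q(\theta))c\big).$$
The growth of the generators gives $|\langle a,\nu\rangle|\to\infty$ for every fixed $a\ne0$. Hence $F(s,ls\nu)$ converges weakly in $L^2(\mathbb T)$ to $\int F(s,\theta)\,d\theta$ for every continuous $F$, as one checks on characters.

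Fix a path $q\in\Gamma^n$, let $c_q\in\mathbb C^2$ be the corresponding block of $c$, and let $\Theta(\zeta)$ be the Euclidean norm of $\operatorname{Re}(\zeta c_q)$. Since $|Y_q-z_q|\le|Q|$, property 2 gives
$$\limsup_j\int_{\mathbb T}\min\{1,|y_{j,q}-z_q|\}\,ds\le\varepsilon.$$
Next, $|y_{j,q}|$ converges weakly to $\int\Theta(e_k(1-Q))\,d\theta$. The triangle inequality yields
$$\big|\Theta(e_k(1-Q))-\Theta(e_k)-\Theta(e_kQ)\big|\le2\min\{1,|Q|\},$$
and $\Theta(e_k)=|z_q|$. By properties 2 and 3, the weak limit is within $3\varepsilon$ of $|z_q|$ plus a constant. Convolution with $\psi_\lambda$ is compact and annihilates constants, so
$$\limsup_j\big\|(|y_{j,q}|-|z_q|)*\psi_\lambda\big\|\le3\varepsilon\|\psi_\lambda\|_1\qquad(\lambda\in\Lambda_{n+1}).$$
Letting $\varepsilon\to0$ along a diagonal sequence, we conclude from (8) that $z\in\mathcal V_n$. This proves the claim.

Choose $N_j\in\Delta_j$. Then $N_j\to\infty$ and $\mathsf P_{k+lN_j}\to\mathsf P_k$ for all $k\ne0$ and all $l$. If $z\in\mathcal P_n$ and $b$ are trigonometric polynomials, the function
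$$\operatorname{Re}\sum_{k,l}\hat b(l)\,e_{k+lN_j}\,\mathsf P_{k+lN_j}\hat z(k)\in\mathcal P_n$$
differs from $b(N_j\cdot)z$ by $o(1)$. For the general case, first approximate $z$ by a Fourier partial sum, which lies in $\mathcal P_n$ by (10). Then approximate $b$ in $L^2(\mathbb T)$. This proves (b).

*Step 6: Proof of (a).* The constant sequences $\pm\delta$ produce $\pm W_1\delta$, which has mean zero. Hence $W_1\delta\in\mathcal P_1$.

Let $z\in\mathcal P_n$ and $b_p=p\,1_{[0,1/p]}$. The function $b_p(N_j\cdot)z$ vanishes outside a subset of $\mathbb T$ of measure $1/p$, and its modulus tends weakly to $|z|$ as $j\to\infty$. By (b) and compactness of $W_{n+1}$, there are $y_p\in\mathcal P_n$ with
$$y_p\xrightarrow{\mu}0,\qquad W_{n+1}|y_p|\to w:=W_{n+1}|z|\quad\text{in }L^2(\mathbb T).$$
Inputs producing $y_p$ in layer $n$ have $Z_{n+1}$ converging to $W_{n+1}|y_p|$ in $X$. A diagonal choice thus gives inputs $f_p$ with $Z_kf_p\xrightarrow{\mu}0$ for $k\le n$ and $Z_{n+1}f_p\to w$ in $X$. Hence $w\in\mathcal V_{n+1}$.

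The closed, convex, translation-invariant cone $\mathcal V_{n+1}$ contains the periodic convolution of $w$ with every continuous nonnegative function on $\mathbb T$. Let $\kappa_p$ be the Fejér kernels. Since $w$ has mean zero, its convolutions with $\max\kappa_p-\kappa_p$ converge to $-w$. Therefore $-w\in\mathcal V_{n+1}$, and $w\in\mathcal P_{n+1}$. ∎

## Appendix C. Proof of Proposition 1 for type F

Recall that only one atom of each conjugate pair has been kept. We take $\mathcal P_n=L^2(\mathbb T;\mathbb C^{\Gamma^n})$, so that (a) and (b) are trivial. For (c), we show that the phase of a narrow-band function and the high-pass part of its modulus can be prescribed independently.

**Lemma 3.** *Let $v\in L^2(\mathbb R^d)$ be real, let $\sigma$ be measurable with $|\sigma|=1$, and let $r>0$. There are $w_j\in H_r$ and real $\ell_j\in H_r$ with $\operatorname{sgn}w_j\xrightarrow{\mu}\sigma$ and $|w_j|-\ell_j\to v$ in $L^2$.*

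*Proof.* Let $\chi\in H_r$ be a strictly positive Schwartz function. Approximate $v$ by a continuous function of compact support and add a multiple of $\chi$. In this way we may assume that $v$ is continuous and positive. We may also assume that $\sigma=e^{i\vartheta}$ with $\vartheta$ continuous.

Given $\rho>0$, choose a polynomial $P$ that is uniformly close to $ie^{i\vartheta/2}\sqrt{v/(2\chi)}$ on $\mathbb B_\rho$. Put
$$S(x)=(|x|/\rho)^{2N}-1,\qquad w=P^2S\chi,\qquad\ell=|P|^2S\chi.$$
Both $w$ and $\ell$ are polynomial multiples of $\chi$ and so belong to $H_r$. Furthermore, $|w|-\ell=2|w|1_{\mathbb B_\rho}$. As $N\to\infty$, $w$ converges boundedly on $\mathbb B_\rho$ to $-P^2\chi$, which is close to $\sigma v/2$. It remains to choose $\rho$, $P$, and $N$ in this order. ∎

Prescribe a unimodular function $\sigma_q$ for every path in $\Gamma^1\cup\dots\cup\Gamma^M$. Fix a ball and $0<\varepsilon<1$. We say that $w$ *fits* $q$ if $|\operatorname{sgn}w-\sigma_q|<\varepsilon$ on the ball, outside a set of measure less than $\varepsilon$. By Fatou's lemma, this is an open condition in $L^2$.

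Call a real $u\in L^2$ *good* for a node $q$ if, when $u$ is fed into that node, the signal before the modulus at each proper descendant fits that descendant. The good functions form an open set. This set is invariant under positive scaling and, for small $r$, under addition of real elements of $H_r$. At depth $M$ every function is good. We show by backward induction that every node has a good function. For the root, this proves (c).

Let the children of $q$ correspond to $\lambda_1,\dots,\lambda_K$. Apply Definition 2 repeatedly to these indices and their conjugates. After reordering, there are balls $O_p$ on which $\hat\psi_{\lambda_p}$ has no zeros, while
$$\hat\psi_{\lambda_l}=0\quad(l<p),\qquad\hat\psi_{\bar\lambda_l}=0\quad(l\le p).$$
Here we may have to exchange $\lambda_p$ and $\bar\lambda_p$, which only conjugates the prescribed sign.

By Lemma 3 and a modulation, there is a function $w_p$ with compact spectrum in $O_p$ that fits the $p$-th child and whose modulus is good for that child. Define $\hat g_p=\hat w_p/\hat\psi_{\lambda_p}$ and $u=\sum_pC_p(g_p+\overline{g_p})$. Then
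$$u*\psi_{\lambda_p}=C_pw_p+\sum_{l<p}C_l(g_l+\overline{g_l})*\psi_{\lambda_p}.$$
If $0<C_1\ll C_2\ll\dots\ll C_K$, openness and scale invariance show that $u$ is good for $q$. ∎

**Remark 1.** Suppose that $\Psi$ is of type F, that (3) holds with $\Pi_n\to\infty$, and that $\psi_\lambda\in H_R$ for some $\lambda\in\Lambda_1$. Then (2) fails for this single $R$.

To see this, run Appendix A with $\Gamma_1=\{\lambda\}$ and $\hat\psi_\lambda(t)\ne0$. The inputs $f_j$ constructed above lie in $H_R$. For large $m$, we obtain finitely many features, all determined by $|f*\psi_\lambda|$, whose derivative at $f_j$ in direction $\chi_T\delta_0$ is as large as we please. We may assume that $\chi_T\in H_R$ and $\chi_T*\psi_\lambda=0$.

Take $f=\chi_T+i\kappa f_j$ with $\kappa>0$, and $\omega=\varepsilon\delta_0$. The derivative of $|F_{0,\omega}f*\psi_\lambda|$ at $\varepsilon=0^+$ is
$$2\pi\,G(f_j*\psi_\lambda)\big((\delta_0f)*\psi_\lambda\big).$$
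Since $f\to\chi_T$ as $\kappa\to0$, no finite constant can work in (2).

## Appendix D. Proof of Theorem 2

We write $\Phi$ for $\Phi^{\ge m}$ and start with the upper bound. For $0\le s\le1$, the map $x\mapsto x-s\tau(x)$ is injective and has Jacobian determinant at least $1-s/2$; see [2, Appendix B]. For $f\in H_R$ we have $\|\nabla f\|_2\le2\pi R\|f\|_2$, and hence
$$\|f-F_{\tau,0}f\|_2\le2\pi R\|\tau\|_\infty\|f\|_2\int_0^1(1-s/2)^{-1/2}ds.$$
The integral equals $4-2\sqrt2$. From $f-F_{\tau,\omega}f=(1-e^{2\pi i\omega})f+e^{2\pi i\omega}(f-F_{\tau,0}f)$ we get
$$\|f-F_{\tau,\omega}f\|_2\le2\pi\big((4-2\sqrt2)R\|\tau\|_\infty+\|\omega\|_\infty\big)\|f\|_2,\tag{11}$$
which gives the upper bound.

For the lower bounds, let $p$ be continuous on $\mathbb T$, $v\in L^2$, and $\psi\in L^1$. Approximating $p$ by trigonometric polynomials and using the Riemann–Lebesgue lemma, we see that
$$\big(p(\nu x_1)v\big)*\psi\to\hat p(0)\,v*\psi\quad\text{in }L^2\text{ as }\nu\to\infty.\tag{12}$$
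Every feature is a continuous, positively homogeneous function of one convolution of the input. Suppose now that (2) holds with constant $C$, and let $g$ and $h$ be band-limited.

*Modulations.* Let $b$ be a real trigonometric polynomial with $|b|\le1$, mean zero, and $\kappa=\int b^2>0$. Set
$$v=\frac{h-g}{2\pi i\kappa},\qquad f_\nu=\varepsilon g+b(\nu x_1)v,\qquad\omega=\varepsilon b(\nu x_1).$$
By (12), each feature of $f_\nu$ converges to that of $\varepsilon g$. Likewise, each feature of $F_{0,\omega}f_\nu$ converges to that of $\varepsilon h_\varepsilon$, where
$$h_\varepsilon=g\int_{\mathbb T}e^{2\pi i\varepsilon b}+\frac v\varepsilon\int_{\mathbb T}b\,e^{2\pi i\varepsilon b}.$$
Fatou's lemma and homogeneity give
$$|||\Phi g-\Phi h_\varepsilon|||\le C(\varepsilon\|g\|_2+\|v\|_2).\tag{13}$$
As $\varepsilon\to0$, we have $h_\varepsilon\to h$, and therefore $|||\Phi g-\Phi h|||\le C\|g-h\|_2/(2\pi\kappa)$. Fejér means of a square wave make $\kappa$ tend to $1$.

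*Displacements.* Set $v=(h-g)/(\pi i)$ and
$$f_\nu=\varepsilon g+e^{2\pi i\nu x_1}v,\qquad\tau(x)=-\frac\varepsilon\nu\cos(2\pi\nu x_1)\,(1,0,\dots,0).$$
Then $\|D\tau\|_\infty=2\pi\varepsilon$, and $f_\nu\in H_R$ with $R=\nu+O(1)$, so that $R\|\tau\|_\infty\to\varepsilon$. By (11), $F_{\tau,0}g\to g$ and $F_{\tau,0}v\to v$ in $L^2$. For small $\varepsilon$, the preceding argument gives (13) with
$$h_\varepsilon=g+\frac v\varepsilon\int_0^1e^{2\pi i(s+\varepsilon\cos2\pi s)}ds,$$
which tends to $g+\pi iv=h$. Hence $|||\Phi g-\Phi h|||\le C\|g-h\|_2/\pi$.

In both cases, density and Fatou's lemma extend the estimate to all $g,h\in L^2(\mathbb R^d)$. ∎
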